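\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Regret}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mucb}{\texttt{mUCB}}
\newcommand{\mmucb}{\texttt{mmUCB}}
\newcommand{\mts}{\texttt{mTS}}
\newcommand{\aucb}{\texttt{AuditUCB}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Short Memory Doubles the Cost of Model Error\\ in Latent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
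\maketitle

\begin{abstract}
In a \emph{latent bandit}, an agent holds an offline reward model for each of $m$ latent states and must act without being told the state. If the model is accurate to within $\eps$, the UCB algorithm of Hong et al.\ (2020) has regret $2n\eps+3m+O(\sigma\sqrt{mn\log n})$ under arbitrary contexts. It stores statistics for all $m$ states, although $\log_2 m$ bits would name the right one. We show that none of the three terms survives when the agent has only $b\ll m$ bits. The cost of model error doubles to $4n\eps$, the additive term grows to $\sqrt{mn}$, and the noise term grows to $\sigma\min\{n,m\sqrt{n/b}\}$. A single algorithm matches the first lower bound with its exact constant, the second up to a constant factor, and the third up to a factor of $\log n$. As a by-product, sublinear regret in $K$-armed bandits against an adaptive adversary requires $\Omega(K)$ bits, whereas about $\sqrt K$ bits are known to suffice under full information.
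\end{abstract}

\section{Introduction}

A recommender that meets a new user can draw on what it has learned from earlier ones. Latent bandits \citep{maillard,zhou,hong} describe this situation. Offline data yield a reward model for each of $m$ user types, or \emph{latent states}, and the online task is to earn high reward while the type is unknown. The model is read-only and shared by all users. The evidence about the type has to be stored separately for each user.

\citet{hong} give the standard guarantee for this problem. Suppose that the model of the true state is off by at most $\eps$ and that the noise is $\sigma^2$-sub-Gaussian. Their Theorem~2 bounds the $n$-round regret of the algorithm \mmucb{} by
\begin{align}
  2n\eps+3m+2\sigma\sqrt{6mn\log n}\,,
  \label{eqn:source}
\end{align}
for any number of arms and any process generating the contexts. Each term has a clear meaning. The first is what an agent pays even if it is told the state. The second says that regret is bounded when there is no noise or model error. The third is the regret of a bandit with only $m$ arms.

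To achieve this, \mmucb{} keeps two counters for every state, and its Thompson sampling counterpart keeps a full posterior. There are good reasons to expect that much less would do. Stochastic bandits can be played with a constant number of words \citep{liau}. Polylogarithmically many bits give sublinear regret on any reward sequence fixed in advance \citep{brukhim}. Even against an adaptive adversary, about $\sqrt m$ bits are enough to compete with $m$ experts under full information \citep{pr}. A latent bandit looks easier still, because one of the $m$ models is known to be nearly correct.

We show that Eq.~\eqref{eqn:source} cannot be improved in this direction, and we determine what replaces it when the agent has $b\ll m$ bits:
\begin{center}
\begin{tabular}{llll}
\toprule
Source of regret & With counters for all states & With $b\ll m$ bits & Tight up to\\
\midrule
Model error & $2n\eps$ & $4n\eps$ & $1+o(1)$\\
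Search without noise & $m$ & $\sqrt{mn}$ & $O(1)$\\
Noise & $\sigma\sqrt{mn\log n}$ & $\sigma\min\{n,m\sqrt{n/b}\}$ & $O(\log n)$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds in the first and third rows use a simple context process that is known to the agent. It is a \emph{frequency cap}: an item that has just been recommended is withdrawn for a while. The second row needs only a fixed sequence of contexts, and it has a sharp threshold at one bit per state.

The paper proceeds as follows. Sec.~\ref{sec:algorithms} presents an algorithm that runs \mmucb{} on a small pool of states and tests the other states in secret. Sec.~\ref{sec:analysis} states the three lower bounds and the matching upper bound. Sec.~\ref{sec:instances} describes the hard instances. Complete proofs are in the appendix.

\section{Problem Formulation}

There are $K$ arms $\Aset$, a set of contexts $\Xset$, and $m\ge2$ latent states $\Sset$. The horizon is $n\ge m$. We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$, and $\log$ is the natural logarithm. In round $t$ the agent sees a context $X_t$, plays an arm $A_t$, and receives a reward $R_t$. The history $H_t$ lists the contexts, arms and rewards of the earlier rounds.

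The agent is given a \emph{model} $\hmu:\Aset\times\Xset\times\Sset\to[0,1]$ and numbers $\eps,\sigma\in[0,1]$. An \emph{environment} consists of a true state $s_*$, reward distributions, and a context process. The reward of arm $a$ in context $x$ has mean $\mu(a,x)\in[0,1]$, where
\begin{align*}
  |\mu(a,x)-\hmu(a,x,s_*)|\le\eps\qquad\text{for all }a\in\Aset,\ x\in\Xset\,,
\end{align*}
and it satisfies $\E[e^{\lambda(R-\mu(a,x))}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The context $X_t$ is drawn from a distribution that may depend on $H_t$. The regret is
\begin{align*}
  \Regret(n)=\E\Big[\sum_{t=1}^n\max_{a\in\Aset}\mu(a,X_t)-\mu(A_t,X_t)\Big]\,.
\end{align*}
This is the setting of Eq.~\eqref{eqn:source}. \citet{hong} also let the accuracy guarantee fail with probability $\delta$. That adds $n\delta$ to their upper bound and to ours, so we omit it.

A \emph{$b$-bit policy} has a memory $M_t\in\{0,1\}^b$, with $M_1$ fixed, and operates as
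\begin{align*}
  A_t=f_t(M_t,X_t,\omega)\,,\qquad M_{t+1}=f'_t(M_t,X_t,R_t,\omega)\,.
\end{align*}
Here $\omega$ is a private random seed of unlimited length. The maps $f_t,f_t'$ are arbitrary and may depend on $\hmu,n,\eps,\sigma$. Thus the model, the clock, randomness and all computation within a round are free. We charge only for what the agent retains about the user. Our algorithm needs only fresh random bits in each round.

The \emph{minimax regret} $\Regret_b^*(n)$ is the supremum, over models with $m$ states and finitely many arms, of the best worst-case regret of a $b$-bit policy designed for that model.

\section{Algorithms}
\label{sec:algorithms}

Our algorithm \aucb{} (Alg.~\ref{alg:audit}) stores $O(k)$ states at a time, where $k\le m$ is a parameter. It has three components. Throughout, $\Lambda=4\log n$ and $p=k/(18m)$, and ties are broken by a fixed rule.

\subsection{UCB on a Pool}

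The algorithm works in phases. Each phase has a \emph{pool} $C$ of states, on which we run the consistency test of \mmucb{} \citep{hong}. Let $C_t$ be the pool at the start of round $t$, and set
\begin{align}
  U_t(a)=\max_{s\in C_t}\hmu(a,X_t,s)\,,\qquad \Delta_t(a)=\max_{a'\in\Aset}U_t(a')-U_t(a)\,.
  \label{eqn:ucb}
\end{align}
Each round is charged to the state $B_t\in C_t$ that is most optimistic about the arm played. A state leaves the pool when the rewards in its rounds fall too far below its predictions. This removes states that promise too much. It cannot detect a pool that promises too little because it lacks $s_*$.

\subsection{Exploration Outside the Pool}

Let $a_t(s)=\arg\max_a\hmu(a,X_t,s)$. In each round we draw a state $J_t$ uniformly from $\Sset$ and follow it with probability $q/(q+\Delta_t(a_t(J_t)))$, where $q>0$ is a parameter. This is inverse-gap weighting \citep{abelong,squarecb} applied to $U_t$. After the reward is seen, define
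\begin{align}
  Y_t=\frac{R_t-U_t(A_t)-\eps}{\sigma}\,,\quad
  z_t(s)=\frac{\big(\hmu(A_t,X_t,s)-U_t(A_t)-2\eps\big)_+}{\sigma}\,,\quad
  w_t(s)=z_t(s)Y_t-\frac{z_t(s)^2}{2}\,.
  \label{eqn:score}
\end{align}
If $s_*$ is in the pool, the mean of $Y_t$ is at most $0$. If $z_t(s_*)>0$, the mean is at least $z_t(s_*)$. So $w_t(s)$ measures the evidence that $s$ provides against the pool. The margin $2\eps$ is there because two predictions that differ by less can both be $\eps$-accurate.

\subsection{Hidden Audits}

We cannot accumulate $w_t(s)$ for every state. Instead, a state joins a short \emph{audit list} $Q$ with probability $p\,d_t(s)$, where
\begin{align*}
  d_t(s)=\min\big\{1,\ z_t(s)^2/(16\Lambda)\big\}\,.
\end{align*}
It stays on the list until it has disagreed with the pool enough for a verdict. This resembles sample-and-hold in network measurement \citep{estan}, with disagreement in place of traffic. The list has no influence on the actions until the phase ends. This matters because a context process that could infer the list could keep its members from ever disagreeing, and so fill it up.

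\begin{algorithm}[t]
\caption{\aucb}\label{alg:audit}
\begin{algorithmic}[1]
\State \textbf{Input:} Model $\hmu$, horizon $n$, levels $\eps$ and $\sigma>0$, parameters $k$ and $q$
\State Split $\Sset$ into $\lceil m/k\rceil$ nonempty blocks of size at most $k$, ordered cyclically
\State $C\gets$ first block, \ $Q\gets\emptyset$, \ all counters $\gets0$
\For{$t\gets1,\dots,n$}
  \State Compute $U_t,\Delta_t$ by Eq.~\eqref{eqn:ucb} and draw $J_t$ uniformly from $\Sset$
  \State With probability $q/(q+\Delta_t(a_t(J_t)))$ play $A_t\gets a_t(J_t)$, otherwise play $A_t\gets\arg\max_aU_t(a)$
  \State $B_t\gets\arg\max_{s\in C}\hmu(A_t,X_t,s)$
  \State Add $1$ to $N(B_t)$ and add $U_t(A_t)-\eps-R_t$ to $G(B_t)$
  \State Remove $B_t$ from $C$ if $G(B_t)>\sigma\sqrt{2\Lambda N(B_t)}$
  \State Add each $s\notin Q$ to $Q$ independently with probability $p\,d_t(s)$, with $V(s)=T(s)=0$ \label{line:admit}
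  \State For each $s\in Q$, add $z_t(s)^2$ to $V(s)$ and add $w_t(s)$ to $T(s)$
  \If{$C=\emptyset$, or $w_t(J_t)>\Lambda$, or $T(s)>\Lambda$ for some $s\in Q$}
    \State Start a new phase: $C\gets Q\cup\{J_t\}\cup\text{next block}$, \ $Q\gets\emptyset$, \ all counters $\gets0$
  \Else
    \State Remove from $Q$ every $s$ with $V(s)\ge16\Lambda$ \label{line:last}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}
\label{sec:analysis}

We begin with a decomposition that shows where the constant $4$ arises. We then outline the proofs and state the bounds.

\subsection{Regret Decomposition}

Let $a_t^*=a_t(s_*)$ and $g_t=(\hmu(a_t^*,X_t,s_*)-U_t(a_t^*)-2\eps)_+$. Then
\begin{align*}
  \max_a\mu(a,X_t)\le\hmu(a_t^*,X_t,s_*)+\eps\le U_t(a_t^*)+g_t+3\eps\,.
\end{align*}
Since $U_t(a_t^*)=U_t(A_t)+\Delta_t(A_t)-\Delta_t(a_t^*)$, the regret of \aucb{} satisfies
\begin{align}
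  \Regret(n)\le4n\eps+\E\sum_{t=1}^n\Delta_t(A_t)+\E\sum_{t=1}^n\big(U_t(A_t)-\eps-R_t\big)+\E\sum_{t=1}^n\big(g_t-\Delta_t(a_t^*)\big)\,.
  \label{eqn:decomposition}
\end{align}
The three sums are the costs of exploration, of a pool that promises too much, and of a pool that promises too little. Half of $4n\eps$ is the usual cost of model error. The other half is the margin in Eq.~\eqref{eqn:score}. It may look like an artifact of the test, but Theorem~\ref{thm:misspecified} shows that every policy with a short memory pays it.

\subsection{Key Steps in Our Proofs}

\textbf{Step 1: A pool that contains $s_*$ is final.} With high probability, $s_*$ is never removed and no state gathers enough evidence against such a pool. Hence there are at most $\lceil m/k\rceil$ phases, and the second sum in Eq.~\eqref{eqn:decomposition} can be bounded as for \mmucb{}.

\textbf{Step 2: The true state enters the pool quickly.} One large disagreement suffices if $J_t=s_*$. Otherwise $s_*$ is audited after $O(m/k)$ units of disagreement $d_t(s_*)$ in expectation, and its first audit brings it into the pool. This controls the third sum.

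\textbf{Step 3: The audit list stays short.} Within a phase, the interaction can be generated without the audit coins. Given that interaction, each state is on the list with probability at most $3p$, independently of the others.

\textbf{Step 4: Lower bounds.} We cut the horizon into cycles that are linked only by the memory and the clock. A cycle offers $\Omega(m)$ bits of relevant information, and few of them reach the next cycle. Some care is needed because a context that depends on past actions is itself a memory to which the agent can write. Our arguments therefore allow the agent unlimited memory inside a cycle.

\subsection{Regret Bounds}

In each lower bound, the model is chosen before the policy. We start with the cost of model error.

\begin{theorem}
\label{thm:misspecified}
Let $b\ge1$ and $0<\eps\le1/4$.
\begin{enumerate}
\item[(a)] There is a model with $K=nm^2$ arms such that every $b$-bit policy has, in some environment with $\sigma=0$,
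\begin{align*}
  \Regret(n)\ge\big(4-32\sqrt{b/m}\big)\,n\eps\,.
\end{align*}
\item[(b)] For each integer $r\ge2$, there is a model with $K=rm$ arms such that every $b$-bit policy has $\Regret(n)\ge(4-2/r-32\sqrt{b/m})\,n\eps$ in some environment with $\sigma=2\eps$.
\end{enumerate}
\end{theorem}

The bound holds at every horizon $n\ge m$, so waiting longer does not remove the excess over $2n\eps$. Part (b) shows that, with a little noise, $K=O(m)$ arms already bring the constant close to $4$.

The same construction applies to adversarial bandits. There, an \emph{adaptive adversary} chooses rewards $r_t\in\{0,1\}^K$ as a function of the arms played before round $t$, and the agent sees only $r_t(A_t)$.

\begin{corollary}
\label{cor:adversarial}
Let $n\ge K$ and $b\ge1$. For every $b$-bit policy for the $K$-armed bandit, there is an adaptive adversary with
$\max_a\E\sum_{t=1}^n(r_t(a)-r_t(A_t))\ge(1-11\sqrt{b/K})\,n$.
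\end{corollary}

Under full information, $\widetilde\Theta(\sqrt K)$ bits are necessary and sufficient for sublinear regret against such an adversary \citep{pr}. Bandit feedback raises the lower bound to $\Omega(K)$, which the $K$ counters of Exp3 \citep{exp3} match up to a logarithmic factor.

The next two results concern a perfect model.

\begin{theorem}
\label{thm:noise}
Let $\eps=0$, $m\ge4$ and $b\ge\log_2n$. There is a model with $K=m+1$ arms, and a context process, such that the regret of every $b$-bit policy, averaged over a uniformly random true state, is at least
\begin{align*}
  \frac{\sigma}{56}\min\big\{n,\ m\sqrt{n/b}\big\}\,.
\end{align*}
\end{theorem}

The problem thus behaves like a bandit with $m^2/b$ arms, although it has only $m$ states and $m+1$ arms. Since this is a bound on Bayes regret, it also applies to any compressed posterior, such as a particle approximation of the Thompson sampling algorithm \mts{} of \citet{hong}.

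\begin{theorem}
\label{thm:noiseless}
Let $\eps=\sigma=0$. There is a model with $K=m$ arms for which the following hold, with context sequences fixed in advance.
\begin{enumerate}
\item[(a)] If $b\le(1-\eta)(m-1)$ for some $\eta\in(0,1]$, every $b$-bit policy has $\Regret(n)\ge\eta^{5/2}\sqrt{mn}/256$ in some environment.
\item[(b)] If $b\le m-2$, every deterministic $b$-bit policy has $\Regret(n)\ge n/(4m)$ in some environment.
\end{enumerate}
\end{theorem}

Both thresholds are sharp. When $\eps=\sigma=0$, the deterministic algorithm \mucb{} of \citet{hong} needs to store only its set of consistent states, which takes $m$ bits. Every round with positive regret removes a state, so its regret is below $m$. With two bits fewer, every deterministic policy has regret linear in $n$.

One algorithm meets all three lower bounds on randomized policies.

\begin{theorem}
\label{thm:upper}
Let $3\log_2n\le k\le m$ and $\sigma\ge1/n$. Put $\Psi_k=\min\{n,m\sqrt{n/k}\}$ and $q=(\sqrt{mn}+7\sigma\sqrt\Lambda\,\Psi_k)/n$. Then \aucb{}, stored as in Appendix~\ref{sec:storage}, uses $O(k\log n)$ bits, and for every model and environment
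\begin{align*}
  \Regret(n)\le4n\eps+17\sqrt{mn}+70\,\sigma\Psi_k\sqrt{\log n}\,.
\end{align*}
\end{theorem}

\begin{corollary}
\label{cor:minimax}
There is a universal constant $c$ such that, for $c\log^2n\le b\le m/100$ and $\eps\le1/4$, and with $\Psi_b=\min\{n,m\sqrt{n/b}\}$,
\begin{align*}
  \max\Big\{\big(4-32\sqrt{b/m}\big)n\eps,\ \frac{\sqrt{mn}+\sigma\Psi_b}{c}\Big\}
  \le\Regret_b^*(n)\le4n\eps+c\big(\sqrt{mn}+\sigma\Psi_b\log n\big)\,.
\end{align*}
\end{corollary}

For example, fix $\eps\in(0,1/4]$ and let $n=m^3\to\infty$. The regret of \mmucb{} is at most $(2+o(1))n\eps$. For every $b$ between $c\log^2n$ and $o(m)$, the minimax regret is $(4+o(1))n\eps$.

\section{Hard Instances}
\label{sec:instances}

\subsection{Misspecified Model}
\label{sec:instance1}

The arms are pairs $(i,j)\in[m]\times[r]$, which we view as item $j$ of genre $i$. The states are $\Sset=[m]$. A context is a pair $(t,W)$, where $W\subseteq[m]$ is a set of withdrawn genres. Time is cut into cycles of $\ell=\lceil\sqrt{bm}\,\rceil$ rounds, and $X_t=(t,W_t)$, where $W_t$ is the set of genres played earlier in the current cycle. Let $\kappa=0$ in part (a) of Theorem~\ref{thm:misspecified} and $\kappa=2/r$ in part (b). The model is
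\begin{align*}
  \hmu\big((i,j),(t,W),s\big)=\begin{cases}(3-\kappa)\eps&\text{if }i=s\notin W,\\ \eps&\text{otherwise.}\end{cases}
\end{align*}
An environment is specified by a set $\Gamma$ of $\ell$ genres that the user likes, a true state $s_*\in\Gamma$, and items $j_1,\dots,j_n\in[r]$. Its mean rewards are
\begin{align*}
  \mu\big((i,j),(t,W)\big)=\begin{cases}
  0&\text{if }i\notin\Gamma\setminus W,\\
  2\eps&\text{if }i\in\Gamma\setminus W,\ i\ne s_*,\\
  \big(2-\kappa+2\cdot\ind{j=j_t}\big)\eps&\text{if }i=s_*\notin W.
  \end{cases}
\end{align*}
Every mean lies in $[0,4\eps]$ and is exactly $\eps$ away from the prediction of $s_*$. In part (a), rewards equal their means. In part (b), they take values in $\{0,4\eps\}$, so they are $(2\eps)^2$-sub-Gaussian.

The best item pays about $4\eps$ but cannot be located. An agent that remembers $\Gamma$ earns $2\eps$ per round. An agent that remembers only a few liked genres uses them up early in each cycle and then earns almost nothing.

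\subsection{Perfect Model with Noise}
\label{sec:instance2}

The arms are $0,1,\dots,m$, the states are $[m]$, and a context is a set $W\subseteq[m]$ of withdrawn arms. Let $\gamma=\frac1{14}\min\{1,m/\sqrt{nb}\}$. In state $s$:
\begin{itemize}
\item arm $0$ pays $\frac12+\frac{\sigma\gamma}2$;
\item an arm in $W$ pays $\frac12$;
\item an arm $a\in[m]\setminus W$ pays $\frac12+\sigma Z$, where $Z\in\{-1,1\}$ has mean $\gamma\ind{a=s}$.
\end{itemize}
These rewards are $\sigma^2$-sub-Gaussian, and $\hmu$ is their mean. The contexts are $W_1=\emptyset$ and then as follows. Let $W_t^+=(W_t\cup\{A_t\})\setminus\{0\}$. If $|W_t^+|<\lfloor m/4\rfloor$, then $W_{t+1}=W_t^+$. Otherwise the cycle ends and $W_{t+1}=\emptyset$.

Without the cap, an agent could test the arms one at a time. With it, each new sample of one arm requires $\Omega(m)$ samples of others, which the agent has no room to record.

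\subsection{Perfect Model without Noise}
\label{sec:instance3}

Both arms and states are $0,1,\dots,m-1$, and a context is a set $x\subseteq[m-1]$. Arm $0$ always pays $1/2$. In state $s$, an arm $a\ge1$ pays $1$ if $a=s\in x$ and $0$ otherwise. As in apple tasting \citep{apple}, the claim of a state can be checked only by taking a risk. An agent that forgets which claims it has refuted must keep checking them.

\section{Related Work}

\textbf{Latent bandits.} \citet{maillard} introduced the problem, \citet{zhou} added contexts, and \citet{hong} added model error and Thompson sampling. Later work relaxes the model to a mixture prior \citep{mixts} or to order constraints \citep{lob}. None of these papers restricts memory. The test inside our pool and its analysis are those of \citet{hong}.

\textbf{Experts with bounded memory.} With $m$ experts, full information and an oblivious adversary, the optimal regret is $\widetilde\Theta(\sqrt{mn/b})$ \citep{swxz,pz,pr}. The work nearest to ours is that of \citet{pr} on adaptive adversaries. They prove a threshold of about $\sqrt m$ bits, and a linear one if the adversary also sees the agent's current mixed strategy. Their adversary hides a set of good experts and spoils those played in the current epoch, and we take this idea from them. Their upper bound relies on observing experts without playing them, which bandit feedback rules out. Our contexts see past actions only, and the environment must stay within $\eps$ of a known model. Cycling through small pools is also standard in this literature; see \citet{wzz}, who study deterministic algorithms.

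\textbf{Bandits with bounded memory.} Without contexts, a constant number of words gives near-optimal regret \citep{liau}. Known polynomial trade-offs for finitely many stochastic arms involve a second constraint, such as few passes over the arms \citep{akp} or few batches \citep{huang}. For adversarial reward sequences, \citet[Theorem~17]{brukhim} obtain regret $\widetilde O(K^{1/3}n^{2/3})$ with polylogarithmic memory. When contexts are fixed in advance and rewards are bounded, their algorithm can be run on the $m$ greedy policies and has regret $2n\eps+\widetilde O(m^{1/3}n^{2/3})$. So the dependence of contexts on history is essential in Theorem~\ref{thm:misspecified}. We know of no earlier result in which memory determines the misspecification constant of a bandit.

\textbf{Information constraints.} The proof of Theorem~\ref{thm:noise} uses the frequency cap to turn a bandit into the hide-and-seek problem of \citet{shamir}. The contraction step is his, and we reprove it in the form that we need. The entropy step in Theorem~\ref{thm:noiseless}(a) is a version of the usual argument for augmented indexing \citep{mnsw}.

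\section{Conclusions}

Each term in the regret bound of \citet{hong} requires memory that is nearly linear in the number of latent states. Below that level we determined the minimax regret up to one logarithmic factor, and the cost of model error exactly. Three questions remain. We do not know how the constant moves from $4$ to $2$ when $b$ is proportional to $m$. The noise term has a gap of $\log n$. Finally, \aucb{} saves memory but still evaluates all $m$ models in each round, and we do not know whether this is necessary.

\appendix

\section{Details of \aucb{} with Finite Precision}
\label{sec:storage}

Every increment of $G$, $V$ and $T$ is rounded down to a multiple of $1/n$. We call the sum of the unrounded increments the \emph{exact} value of a counter. The stored value is at most the exact value and at least the exact value minus $1$. The tests on counters in Alg.~\ref{alg:audit} use stored values.

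Between rounds the algorithm keeps the index of the current block, at most $2k$ pool states, at most $k$ audited states, and their counters. Each counter has room for magnitudes up to $c_1n^3$, where $c_1$ is a large universal constant. Since $m\le n$, this takes at most $c_0k\log n$ bits for a universal $c_0\ge2$. If any of these limits is exceeded, the algorithm plays a fixed arm from then on.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:misspecified}}

The claims are trivial unless $m>64b$, so assume this. Then $\sqrt{bm}>8$ and $\ell\le\frac98\sqrt{bm}\le m/2$. Put $\rho=\frac{35}8\sqrt{b/m}$. In the instance of Sec.~\ref{sec:instance1}, let $\Gamma$ be a uniformly random $\ell$-subset of $[m]$ and let $S_*$ be uniform in $\Gamma$. Let $j_1,\dots,j_n$ be uniform in $[r]$ and independent of everything else. It suffices to bound the regret averaged over this distribution.

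Write $I_t$ for the genre played in round $t$, and call the round a \emph{hit} if $I_t\in\Gamma\setminus W_t$. We first study a simpler reward process.

\begin{lemma}
\label{lem:hits}
Let $\nu_1,\dots,\nu_n$ be independent of $(\Gamma,S_*,\omega)$. Run a $b$-bit policy with the contexts of Sec.~\ref{sec:instance1} and with rewards $R_t=\nu_t\ind{I_t\in\Gamma\setminus W_t}$. Then the expected number of hits is at most $\frac32\rho n$, and $\Prob(S_*\in W_t)\le\rho$ for every $t$.
\end{lemma}

\begin{proof}
Condition on $\omega$ and $\nu_1,\dots,\nu_n$, and fix a cycle. For $u\in\{0,1\}^b$, let $N_u$ be the number of hits in this cycle if the policy starts it with memory $u$. The cycle begins with $W=\emptyset$. So, for fixed $u$, the run depends on $\Gamma$ only through the membership of the genres played so far in the cycle. Given those memberships, a new genre lies in $\Gamma$ with probability at most $\ell/(m-\ell)\le2\ell/m$. A repeated genre is never a hit. Hence $\E[2^{N_u}]\le(1+2\ell/m)^\ell\le e^{2\ell^2/m}$.

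The actual number $N$ of hits in the cycle is at most $\max_uN_u$. By Jensen's inequality,
\begin{align*}
  \E[N]\le\log_2\sum_u\E[2^{N_u}]\le b+\frac{3\ell^2}{m}\le\Big(1+\frac{27}8\Big)\sqrt{b/m}\;\ell=\rho\ell\,.
\end{align*}
There are $\lceil n/\ell\rceil\le\frac32n/\ell$ cycles, which gives the first claim. Given $\Gamma$, the state $S_*$ is uniform in $\Gamma$ and independent of the run. Each element of $W_t\cap\Gamma$ comes from a hit in the current cycle. So $\Prob(S_*\in W_t)=\E|W_t\cap\Gamma|/\ell\le\rho$.
\end{proof}

\emph{Part (b).} Condition on $\Gamma$, $S_*$, $\omega$ and $H_t$. These determine $A_t$, while $j_t$ is still uniform. If $I_t=S_*\notin W_t$, the conditional mean of $R_t$ is $(2-\kappa+2/r)\eps=2\eps$, as it is for any other hit. Since $R_t\in\{0,4\eps\}$, its mean determines its law. Therefore $(\Gamma,S_*,H_{n+1})$ has the same law as in Lemma~\ref{lem:hits} with $\nu_t$ independent and uniform on $\{0,4\eps\}$. The expected total reward is at most $2\eps\cdot\frac32\rho n$. The best arm has mean $(4-2/r)\eps$ whenever $S_*\notin W_t$. So the average regret is at least
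\begin{align*}
  (4-2/r)(1-\rho)n\eps-3\rho n\eps\ge(4-2/r-7\rho)\,n\eps\,,
\end{align*}
and $7\rho\le31\sqrt{b/m}$.

\emph{Part (a).} Take $r=nm$. Compare the real run with the run of Lemma~\ref{lem:hits} that has $\nu_t=2\eps$ and the same $\Gamma,S_*,\omega$. The latter is independent of $j_1,\dots,j_n$. The two runs coincide unless the latter plays $(S_*,j_t)$ in some round $t$, which has probability at most $n/r=1/m$. In the run of Lemma~\ref{lem:hits}, the quantity $\sum_t(4\eps\ind{S_*\notin W_t}-R_t)$ is at most $4n\eps$ and has mean at least $(4-7\rho)n\eps$. The sum of gaps in the real run is at least this quantity when the runs coincide, and it is always nonnegative. The average regret is thus at least $(4-7\rho-4/m)n\eps$. Finally, $4/m\le\sqrt{b/m}$ because $m>64$. \qed

\subsection{Proof of Corollary~\ref{cor:adversarial}}

The claim is trivial unless $K>121b$. Take $m=K$, one item per genre, and $r_t(a)=\ind{a\in\Gamma\setminus W_t}$. For each $\Gamma$ this is an adaptive adversary. A bandit policy is a policy that ignores the context, so Lemma~\ref{lem:hits} applies with $\nu_t=1$. It gives
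\begin{align*}
  \E\sum_{t=1}^n\big(r_t(S_*)-r_t(A_t)\big)\ge\Big(1-\frac52\rho\Big)n\ge\big(1-11\sqrt{b/K}\big)n\,.
\end{align*}
Some value of $(\Gamma,S_*)$ attains at least this average. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

We use the instance of Sec.~\ref{sec:instance2} and may assume $\sigma>0$. It suffices to prove the bound for each fixed seed $\omega$. Let $Z_{c,a}$, for $c\in[n]$ and $a\in[m]$, be the sign that arm $a$ reveals if it is played in cycle $c$. The whole run is a function of the matrix $Z$. Let $\Prob_s$ be the law of $Z$ in state $s$, and let $\Prob_0$ be the uniform law. Then
\begin{align*}
  \Prob_s(Z)/\Prob_0(Z)=\prod_c(1+\gamma Z_{c,s})\,.
\end{align*}
In state $s$, a round with $s\notin W_t^+$ has regret at least $\sigma\gamma/2$, since arm $s$ is available and is not played. We will show that, for every $t$,
\begin{align}
  \frac1m\sum_{s=1}^m\Prob_s(s\in W_t^+)\le\frac12\,.
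  \label{eqn:half}
\end{align}
The average regret is then at least $n\sigma\gamma/4$, which is the claim.

Fix $t$ and define a transcript $\Pi=(\Pi_1,\dots,\Pi_n)$ as follows. If cycle $c$ ends before round $t$, then $\Pi_c$ consists of the first round of cycle $c+1$ and the memory in that round. If cycle $c$ contains round $t$, then $\Pi_c=W_t^+$. All later entries are blank.

A complete cycle lasts at least $\lfloor m/4\rfloor\ge m/8$ rounds. So there are at most $8n/m$ entries of the first kind, each with at most $(n-1)2^b$ values. Hence $\Pi$ takes at most $(n2^b)^{8n/m}2^m$ values. Since $b\ge\log_2n$, its entropy under $\Prob_0$, in nats, satisfies
\begin{align*}
  \Ent_0(\Pi)\le(16nb/m+m)\log2\,.
\end{align*}

The entry $\Pi_c$ is a function of the earlier entries and of row $c$ of $Z$. Each event $\{\Pi=\pi\}$ is therefore a product of conditions on single rows, and the rows remain independent under $\Prob_0$ given $\Pi$. With $u_{c,s}=\E_0[Z_{c,s}\mid\Pi]$, the likelihood ratio of the transcript is $\prod_c(1+\gamma u_{c,s})$. We have $\E_0[u_{c,s}]=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So the laws of $\Pi$ satisfy
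\begin{align*}
  \mathrm{KL}(\Prob_0^\Pi\,\|\,\Prob_s^\Pi)\le\gamma^2\sum_c\E_0[u_{c,s}^2]\,.
\end{align*}
By Pinsker's inequality, the mutual information $I_0(Z_{c,s};\Pi)$ is at least $\E_0[u_{c,s}^2]/2$. The entries of $Z$ are independent under $\Prob_0$, so $\sum_{c,s}I_0(Z_{c,s};\Pi)\le I_0(Z;\Pi)\le\Ent_0(\Pi)$. Together,
\begin{align*}
  \frac1m\sum_s\mathrm{KL}(\Prob_0^\Pi\,\|\,\Prob_s^\Pi)\le\frac{2\gamma^2\Ent_0(\Pi)}{m}
  \le2\gamma^2\Big(\frac{16nb}{m^2}+1\Big)\log2\le\frac{34\log2}{196}<\frac18\,.
\end{align*}
By the inequalities of Pinsker and Jensen, the total variation distance between $\Prob_0^\Pi$ and $\Prob_s^\Pi$ is at most $1/4$ on average over $s$. The set $W_t^+$ is a function of $\Pi$ and has at most $m/4$ elements, so $\frac1m\sum_s\Prob_0(s\in W_t^+)\le1/4$. This proves Eq.~\eqref{eqn:half}. \qed

\subsection{Proof of Theorem~\ref{thm:noiseless}}

We use the model of Sec.~\ref{sec:instance3}. Let $N=m-1$, and let $\bar R$ be the largest regret of the policy over all states and fixed context sequences.

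\emph{Part (a).} Put $v=\lceil\eta N/2\rceil$. We use $n_1=\lfloor\sqrt{n/v}\rfloor$ cycles of $L=\lfloor\sqrt{nv}\rfloor$ rounds, and the context $\emptyset$ in any remaining rounds. Since $v\le n$, both $vn_1$ and $L$ are at least $\sqrt{nv}/2$. Let $D$ be a uniformly random subset of $[N]$, and let $O_1,\dots,O_{n_1}$ be independent uniformly random $v$-subsets. In the \emph{null run}, the state is $0$ and the context throughout cycle $c$ is $O_c\cap D$.

Fix $c$, and let $M$ be the memory at the start of cycle $c$ in the null run. Let $I$ be uniform in $O_c$ and put $O=O_c\setminus\{I\}$. Start the policy from $M$ at the first round of the cycle, show it the context $(O\cap D)\cup\{I\}$ for $L$ rounds, and give it the rewards of state $0$. Let $\phi=1$ if it plays arm $I$ at least once, and $\phi=0$ otherwise. Define
\begin{align*}
  \alpha_c=\Prob(\phi=1,\ I\in D)\,,\qquad\beta_c=\Prob(\phi=0,\ I\notin D)\,.
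\end{align*}

If $I\in D$, this experiment is cycle $c$ of the null run. So $v\alpha_c$ is the expected number of distinct arms of $O_c\cap D$ played in that cycle. Each costs $1/2$, and hence $v\sum_c\alpha_c\le2\bar R$.

If $I\notin D$, then $I$ appears in no earlier context. Consider the environment with state $I$, the null contexts outside cycle $c$, and the context $(O\cap D)\cup\{I\}$ in cycle $c$. Its rewards equal those of state $0$ until arm $I$ is played in cycle $c$. When $\phi=0$, each round of that cycle costs at least $1/2$. Hence $L\beta_c\le2\bar R$. Combining the two bounds,
\begin{align}
  \frac1{n_1}\sum_c(\alpha_c+\beta_c)\le\frac{8\bar R}{\sqrt{nv}}\,.
  \label{eqn:errors}
\end{align}

Now let $\Xi=(\omega,M,O,O\cap D)$, and note that $\phi$ is a function of $(\Xi,I)$. Given $O$, the index $I$ is uniform on the other $N-v+1$ elements and independent of $(\omega,M,D)$. Given $(\omega,O,O\cap D)$, the set $D\setminus O$ has $N-v+1$ bits of entropy, and $M$ reveals at most $b$ of them. By subadditivity of entropy, now in bits,
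\begin{align*}
  \Ent\big(\ind{I\in D}\mid\Xi,I\big)\ge\frac{\Ent(D\setminus O\mid\Xi)}{N-v+1}\ge\frac{N-v+1-b}{N-v+1}\ge\frac\eta2\,.
\end{align*}
The guess $1-\phi$ for $\ind{I\in D}$ is wrong with probability $\alpha_c+\beta_c$. The binary entropy of $x$ is at most $2\sqrt x$, so Fano's inequality gives $\alpha_c+\beta_c\ge\eta^2/16$. By Eq.~\eqref{eqn:errors} and $v\ge\eta m/4$, we get $\bar R\ge\eta^2\sqrt{nv}/128\ge\eta^{5/2}\sqrt{mn}/256$.

\emph{Part (b).} For a round $t$ and a memory value $u$, let $P_t(u)\subseteq[N]$ be the set of nonzero arms that the policy plays in at least one context. For each $F\subseteq[N]$, we build a context sequence round by round while running the policy in state $0$.
\begin{itemize}
\item If some context $x$ makes the policy play a nonzero arm outside $x\cap F$, present such an $x$. Call the round \emph{wasted}.
\item Otherwise $P_t(M_t)\subseteq F$, and we present $x=F\setminus P_t(M_t)$. The policy then plays arm $0$, because a nonzero arm would have to lie in both $x$ and $P_t(M_t)$.
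\end{itemize}
No arm $s\in F$ is ever played while $s$ is in the context. So on this sequence the run in each state $s\in F$ is the same as in state $0$. A wasted round costs $1/2$ in state $0$. Any other round with $P_t(M_t)\ne F$ costs $1/2$ in some state $s\in F$. Summing the regret over the at most $m$ states involved, we find that $F=P_t(M_t)$ in at least $n-2m\bar R$ rounds.

For each $t$, at most $2^b\le2^{N-1}$ sets have the form $P_t(u)$. Averaging over all $2^N$ sets $F$ gives $n-2m\bar R\le n/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We first analyze Alg.~\ref{alg:audit} with rounding but without the storage limits, and restore the limits at the end. Let $\xi_t=(R_t-\mu(A_t,X_t))/\sigma$. Let $E$ be the event that the following hold for all states $s$, rounds $t$, and intervals $\mathcal I\subseteq[n]$:
\begin{align}
  \textstyle\sum_{t\in\mathcal I}z_t(s)\xi_t&\le\textstyle\frac12\sum_{t\in\mathcal I}z_t(s)^2+\Lambda\,,\tag{E1}\\
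  \textstyle-\sum_{t\in\mathcal I}z_t(s_*)\xi_t&\le\textstyle\frac14\sum_{t\in\mathcal I}z_t(s_*)^2+2\Lambda\,,\tag{E2}\\
  \textstyle-\sum_{t\in\mathcal I}\ind{B_t=s_*}\xi_t&\le\textstyle\sqrt{2\Lambda\sum_{t\in\mathcal I}\ind{B_t=s_*}}\,,\tag{E3}\\
  |\xi_t|&\le\sqrt{2\Lambda}\,,\tag{E4}\\
  |Q|&<k\quad\text{after line~\ref{line:admit} of round }t\,.\tag{E5}
\end{align}

\begin{lemma}
\label{lem:event}
The complement $\bar E$ of $E$ has probability at most $5/n$.
\end{lemma}

\begin{proof}
Let $\lambda_t$ be bounded and determined before $R_t$ is drawn. For a fixed interval, the mean of $\exp(\sum_t\lambda_t\xi_t-\frac12\sum_t\lambda_t^2)$ is at most $1$. By Markov's inequality, $\sum_t\lambda_t\xi_t\le\frac12\sum_t\lambda_t^2+\Lambda$ fails with probability at most $n^{-4}$. We apply this with
\begin{itemize}
\item $\lambda_t=z_t(s)$ for (E1);
\item $\lambda_t=-z_t(s_*)/2$ for (E2);
\item $\lambda_t=-\sqrt{2\Lambda/u}\,\ind{B_t=s_*}$, for each possible count $u\in[n]$, for (E3);
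\item $\lambda_t=\pm\sqrt{2\Lambda}$ on single rounds for (E4).
\end{itemize}
Each family has at most $n^3$ members, so each fails with probability at most $1/n$.

For (E5), implement line~\ref{line:admit} with independent uniform variables $\zeta_t(s)\in[0,1]$, admitting $s$ if $\zeta_t(s)<p\,d_t(s)$. Fix $t_0\le t$. Define a \emph{frozen run} that uses the same randomness as the real run, equals it before round $t_0$, and skips lines~\ref{line:admit}--\ref{line:last} from round $t_0$ on. It stops if its pool becomes empty. The frozen run is independent of the variables $\zeta_u(s)$ with $u\ge t_0$.

Suppose that a phase of the real run starts at $t_0$ and contains $t$. Then the two runs have the same pools $C_u$, contexts and actions for $u\le t$, and hence the same $z_u(s)$. A state $s$ can be in $Q$ after line~\ref{line:admit} of round $t$ only if $\zeta_u(s)<p\,d_u(s)$ for some $u$ in
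\begin{align*}
  \mathcal W(s)=\Big\{u\in[t_0,t]:\ \textstyle\sum_{u'=u}^{t-1}z_{u'}(s)^2\le16\Lambda+1\Big\}\,,
\end{align*}
since an older audit would have been closed. Compute $\mathcal W(s)$ and $d_u(s)$ from the frozen run, and condition on that run. These events are then independent across states. Each has probability at most
\begin{align*}
  p\sum_{u\in\mathcal W(s)}d_u(s)\le p\Big(\frac{16\Lambda+1}{16\Lambda}+1\Big)\le3p\,.
\end{align*}
So $k$ or more of them occur with probability at most $\binom mk(3p)^k\le(e/6)^k\le2^{-k}\le n^{-3}$. A union bound over $(t_0,t)$ shows that (E5) fails with probability at most $1/n$.
\end{proof}

\begin{lemma}
\label{lem:final}
On $E$, if $s_*\in C_t$, then no new phase starts in round $t$ or later, and $s_*$ stays in the pool. In particular, $z_u(s_*)=g_u=0$ for all $u\ge t$.
\end{lemma}

\begin{proof}
When $B_u=s_*$, the increment of $G(s_*)$ is $\hmu(A_u,X_u,s_*)-\eps-R_u\le-\sigma\xi_u$. By (E3), $s_*$ is never removed, so the pool is never empty. The pool only shrinks within a phase, so $s_*$ has been in it since the phase began. Throughout the phase, therefore, $\mu(A_u,X_u)\le U_u(A_u)+\eps$ and $Y_u\le\xi_u$. Since $z_u(s)\ge0$, (E1) shows that the sum of $w_u(s)$ over any interval of the phase is at most $\Lambda$, for every $s$. Hence no condition for a new phase is met.
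\end{proof}

\begin{lemma}
\label{lem:entry}
The expected number of rounds with $J_t=s_*$ and $z_t(s_*)^2\ge16\Lambda$ is at most $6$. Moreover, $\E\sum_{t=1}^nd_t(s_*)\le25m/k$.
\end{lemma}

\begin{proof}
If $z_t(s_*)>0$, then $\mu(A_t,X_t)\ge\hmu(A_t,X_t,s_*)-\eps$ gives $Y_t\ge z_t(s_*)+\xi_t$. So $w_t(s_*)\ge z_t(s_*)^2/2+z_t(s_*)\xi_t$ in every round. On $E$, by (E2), every interval satisfies
\begin{align}
  \sum_{t\in\mathcal I}z_t(s_*)^2\ge16\Lambda\quad\Longrightarrow\quad\sum_{t\in\mathcal I}w_t(s_*)\ge2\Lambda>\Lambda+1\,.
  \label{eqn:verdict}
\end{align}
In particular, a round with $J_t=s_*$ and $z_t(s_*)^2\ge16\Lambda$ starts a new phase with $s_*$ in the pool. By Lemma~\ref{lem:final}, there is at most one such round on $E$. The event $\bar E$ adds at most $n\Prob(\bar E)\le5$ to the expectation.

Let $\tau$ be the first round in which $s_*$ is added to $Q$, with $\tau=\infty$ if there is none. Then $\Prob(\tau=t)=p\,\E[d_t(s_*)\ind{\tau\ge t}]$. Summing over $t$ gives $\E\sum_{t\le\min\{\tau,n\}}d_t(s_*)\le1/p=18m/k$.

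On $E$, Eq.~\eqref{eqn:verdict} shows that once the exact value of $V(s_*)$ reaches $16\Lambda$, the stored value of $T(s_*)$ exceeds $\Lambda$. So line~\ref{line:last} never removes $s_*$, and the phase ends in that round at the latest. Whenever it ends, $s_*$ is in $Q$ and enters the pool, after which $d_t(s_*)=0$. Hence $\sum_{t>\tau}d_t(s_*)\le2$ on $E$. The total expectation is at most $18m/k+2+5\le25m/k$.
\end{proof}

We now bound the three sums in Eq.~\eqref{eqn:decomposition}.

\emph{First sum.} Given $J_t$ and the past, the mean of $\Delta_t(A_t)$ is $q\Delta/(q+\Delta)\le q$, where $\Delta=\Delta_t(a_t(J_t))$. So this sum contributes at most $nq$.

\emph{Second sum.} It equals the total of the final exact values of $G(s)$ over all pairs of a phase and a state in its initial pool. On $E$, each pool has at most $2k$ states by (E5). There are at most $\lceil m/k\rceil\le2m/k$ phases by Lemma~\ref{lem:final}, since some block contains $s_*$. So there are at most $4m$ pairs.

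Consider a pair with final count $N\ge1$. Before its last update, the exact value was at most $\sigma\sqrt{2\Lambda N}+1$. By (E4), the last update adds at most $1+\sigma\sqrt{2\Lambda}$. The final value is thus at most $2+2\sigma\sqrt{2\Lambda N}$. The counts add up to $n$, so by the Cauchy--Schwarz inequality the sum is at most $8m+2\sigma\sqrt{8\Lambda mn}$ on $E$. In all cases it is at most $n+\sigma|\sum_t\xi_t|$, and $\E|\sum_t\xi_t|\le\sqrt n$. Its expectation is therefore at most
\begin{align*}
  8m+2\sigma\sqrt{8\Lambda mn}+5+\sigma\sqrt n\,.
\end{align*}

\emph{Third sum.} Let $F_t$ be the event that $J_t=s_*$ and the algorithm follows $J_t$. Given the past and $X_t$, it has probability $\pi_t=q/(m(q+\Delta_t(a_t^*)))$. On $F_t$ we have $A_t=a_t^*$ and $g_t=\sigma z_t(s_*)$. The inequality $g\le x+g^2/(4x)$ with $x=q+\Delta_t(a_t^*)$ gives
\begin{align}
  g_t-\Delta_t(a_t^*)\le q+\frac{m}{4q}\,\pi_tg_t^2\,.
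  \label{eqn:igw}
\end{align}
The terms $q$ add up to at most $nq$. Call round $t$ \emph{large} if $g_t^2\ge16\Lambda\sigma^2$, and \emph{small} otherwise. Both $g_t$ and this label are determined before $J_t$ is drawn, so $\pi_t$ can be replaced by $\ind{F_t}$ under the expectation. Since $g_t\le1$, Lemma~\ref{lem:entry} gives
\begin{align*}
  \frac m{4q}\E\sum_{t\text{ large}}\ind{F_t}g_t^2\le\frac{3m}{2q}\,,\qquad
  \frac m{4q}\E\sum_{t\text{ small}}\ind{F_t}g_t^2\le\frac{4m\Lambda\sigma^2}{q}\E\sum_td_t(s_*)\le\frac{100\Lambda\sigma^2m^2}{qk}\,.
\end{align*}
If $\Psi_k=m\sqrt{n/k}$, then $q\ge7\sigma\sqrt\Lambda\,m/\sqrt{nk}$, and the last bound is at most $\frac{100}7\sigma\sqrt\Lambda\,\Psi_k$. If $\Psi_k=n$, we do not use Eq.~\eqref{eqn:igw} in small rounds. We bound each of them by $g_t\le4\sigma\sqrt\Lambda$, for a total of at most $4\sigma\sqrt\Lambda\,\Psi_k$. In both cases the third sum contributes at most
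\begin{align*}
  nq+\frac{3m}{2q}+\frac{100}7\sigma\sqrt\Lambda\,\Psi_k\,.
\end{align*}

\emph{Storage limits.} Since $\sigma\ge1/n$, on $E$ we have $z_t(s)\le n$ and $|Y_t|\le2n+\sqrt{2\Lambda}$. All counters are then $O(n^3)$ in magnitude, and the pool and the list fit by (E5). So the limits of Appendix~\ref{sec:storage} change the run only on $\bar E$, and they add at most $5$ to the regret.

It remains to collect terms. We have $nq=\sqrt{mn}+7\sigma\sqrt\Lambda\,\Psi_k$ and $m/q\le\sqrt{mn}$. Also $2\le m\le\sqrt{mn}\le\Psi_k$, because $k\le m\le n$. Hence
\begin{align*}
  \Regret(n)&\le4n\eps+\Big(2+\frac32+8+5\Big)\sqrt{mn}+\Big(14+\frac{100}7+2\sqrt8+1\Big)\sigma\sqrt\Lambda\,\Psi_k\\
  &\le4n\eps+17\sqrt{mn}+35\,\sigma\sqrt\Lambda\,\Psi_k\,,
\end{align*}
and $\sqrt\Lambda=2\sqrt{\log n}$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

An environment with $\sigma=0$ or $\eps=0$ is admissible for larger values of these parameters. The lower bound therefore follows from Theorem~\ref{thm:misspecified}(a), Theorem~\ref{thm:noise}, and Theorem~\ref{thm:noiseless}(a) with $\eta=1/2$.

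For the upper bound, apply Theorem~\ref{thm:upper} with $k=\lfloor b/(c_0\log n)\rfloor$ and noise level $\max\{\sigma,1/n\}$. If $c$ is large enough, then $3\log_2n\le k\le m$ and $\Psi_k=O(\Psi_b\sqrt{\log n})$. Raising the noise level to $1/n$ adds at most $70\sqrt{\log n}=O(\sqrt{mn})$ to the bound. \qed

\end{document}
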